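# TWO-SAMPLE TESTS FOR RANDOMLY SAMPLED SMOOTH CURVES WHEN SUBSAMPLE SIZES DIVERGE ARBITRARILY SLOWLY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall and Van Keilegom (2007) studied a Cramér–von Mises test for two samples of about $m$ curves, each recorded with error at about $\nu$ times. Their condition for the test to behave as though the curves were fully observed is that $\nu$ grow polynomially faster than $m^{5/8}$. We show that, with different pre-processing, it suffices that $\nu\to\infty$, however slowly. The observation times must be independent, with densities bounded below, and the curves must be Hölder continuous with exponent above $1/2$. The errors and the Hölder norms must have slightly more than two moments. The time densities may be unknown, rough and different for every curve, and the two error distributions may be unknown and unequal. In the non-degenerate case, the bootstrap test has the asymptotic level of the complete-data test, and its power against root-$m$ alternatives in a fixed direction. For comparable sample sizes, divergence of the subsample sizes is necessary for our approximation. The exponent $1/2$ cannot be lowered if the approximation is to hold along sequences of models. The pre-processing involves an optimisation for which we do not have a fast algorithm.

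**Key words and phrases:** Bootstrap, covariate balance, Cramér–von Mises test, functional data, local alternative, measurement error, smoothing, thinning.

## 1. Introduction

Two samples of curves from the same population can look different once they have been recorded and smoothed. The observation times may follow different patterns, or one instrument may be noisier than the other. A test based on $m$ curves responds to differences of size $m^{-1/2}$, so even small artefacts of this kind matter. It is natural to ask how many observations per curve, or how large a "subsample size", will allow them to be removed.

Hall and Van Keilegom (2007) addressed this question for a Cramér–von Mises statistic computed from local-linear smooths. Their Theorem 1 approximates the statistic by its complete-data version, perturbed by a bias term $D$. Their Theorem 2 bounds the bias when a common bandwidth is used. Together these make $D$ negligible under the null hypothesis if all subsample sizes are of order $\nu$ and
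$$m=O(\nu^{8/5-\eta})\quad\text{for some }\eta>0. \tag{1.1}$$
The argument uses four derivatives of the curves, moments of all orders, twice differentiable time densities, and an assumed expansion of the distribution functional.

We replace (1.1) by $\nu\to\infty$. The test statistic and its bootstrap calibration keep their form, and only the construction of curves from the raw data changes. We need independent random times with densities bounded below, Hölder smoothness above $1/2$, and moments of order $2+\eta$. Under these conditions the approximation in their Theorem 1 holds, under the null hypothesis, with no bias term. It also holds under their local alternatives, subject to the same moment condition. For example, $\log\log m$ observations per curve are enough.

Two converse results accompany this. When the sample sizes are comparable, no statistic can have our approximation property unless the subsample sizes of all but a vanishing proportion of curves diverge. When the Hölder exponent is below $1/2$, the property cannot hold along all sequences of models if $\nu$ grows more slowly than a certain power of $m$.

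With so few observations, each reconstructed curve has a bias far larger than $m^{-1/2}$. We do not try to reduce that bias. Instead we make it the same in both samples, carrying further the cancellation that Hall and Van Keilegom obtained from a common bandwidth. First we discard observations, so that the remaining times in each sample resemble a common reference design. Then we add to each sample noise drawn from the other. The results are asymptotic, and we make no claim about performance in small samples.

Other tests of equality of distributions based on reconstructed curves include those of Jiang, Hušková, Meintanis and Zhu (2019) and Wynne and Duncan (2022). The latter transfer a limit theorem to reconstructed data when the reconstruction errors vanish quickly enough. Bugni and Horowitz (2021) give exact permutation tests for curves recorded at common times. Zhu and Wang (2023) treat sparse data, for which they test equality of the one-dimensional marginals only. For means and covariances, pooling across curves gives complete-data behaviour once $\nu$ exceeds a power of $m$; see Cai and Yuan (2011), Zhang and Wang (2016) and Zhou, Yang and Yao (2025). We know of no earlier result that gives complete-data behaviour for a test of the whole distribution, with unequal designs and error laws, without polynomial growth of $\nu$.

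Several of our ingredients have antecedents. Zhu and Wang (2023) add noise to equalise error distributions, within a parametric family and using estimated variances. Our version needs no model for the errors and never separates them from the curves. Lee, Lahiri and Sinha (2020) treat unequal errors in scalar data by deconvolution. Minimising a worst-case imbalance, and bounding the minimum by that of an infeasible choice, is familiar in causal inference; see Kallus (2020) and Hirshberg and Wager (2021). Smirnov and Vershynin (2025) use thinning to reduce the discrepancy between two samples of points. Our proofs use the splitting device of Nummelin (1978), chaining, and Lindeberg's replacement method. The second lower bound adapts the matched perturbations of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

## 2. Problem and Methodology

### 2.1. Data and hypothesis

Let $\mathcal C$ be the space of continuous functions on $[0,1]$. The data are the observation times $S_{ij}$ and $T_{ij}$, and the responses
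$$U_{ij}=X_i(S_{ij})+\delta_{ij}\quad(i\le m,\ j\le m_i),\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{ij}\quad(i\le n,\ j\le n_i).$$
The curves $X_i$ have law $P$ on $\mathcal C$, and the curves $Y_i$ have law $Q$. The errors $\delta_{ij}$ and $\epsilon_{ij}$ are copies of zero-mean variables $\delta$ and $\epsilon$. All curves, times and errors are mutually independent. The null hypothesis is $H_0:P=Q$.

We define $\nu$ to be the largest integer $J\ge1$ such that at most $m/J$ of the $m_i$, and at most $n/J$ of the $n_i$, are less than $J$. Thus $\nu$ is at least the smallest subsample size. Moreover, $\nu\to\infty$ if and only if, for each fixed $J$, the proportion of curves with fewer than $J$ observations tends to zero in both samples. Put $N=mn/(m+n)$, so that $N^{-1/2}\asymp m^{-1/2}+n^{-1/2}$.

### 2.2. The complete-data statistic

Fix a Borel probability measure $\mu$ on $\mathcal C$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. For $x\in\mathcal C$, let $g(x)\in L_2(\mu)$ be the function $z\mapsto I\{x(t)\le z(t)\text{ for all }t\}$. The distribution functionals are $F_X=Eg(X_1)$ and $F_Y=Eg(Y_1)$. If the curves were known we would use
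$$\bar T=\|\bar F_X-\bar F_Y\|^2,\qquad \bar F_X=\frac1m\sum_{i=1}^m g(X_i),\qquad \bar F_Y=\frac1n\sum_{i=1}^n g(Y_i).$$
This is the ideal statistic (2.8) of Hall and Van Keilegom (2007).

### 2.3. Balancing the observation times

Put
$$k=\max(2,\lceil\log\nu\rceil),\qquad q=\lceil\nu^{1/2}\rceil,\qquad \tau=k^{-1/2}.$$
Divide $[0,1]$ into bins $B_1,\dots,B_k$ of equal length, each containing its left endpoint. A *schedule* is an array $s=(s_{lr})$, for $l\le k$ and $r\le q$, with $s_{lr}\in B_l$. For a function $y$, let $y[s]\in\mathbb R^k$ have components $q^{-1}\sum_r y(s_{lr})$. The reference schedule $S^0$ has independent entries, each uniform on its bin.

For $u\in\mathbb R^k$, let $\iota(u)\in\mathcal C$ take the value $u_l$ at the midpoint of $B_l$. It is linear between consecutive midpoints and constant on the two outer half-bins. Let $\zeta$ be a $k$-vector of independent variables with a fixed $C^\infty$ density supported in $[1,2]$. Define
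$$G(u)=E\,g\{\iota(u-\tau\zeta)\},\qquad \Gamma(u)=\Big(G(u),\ k^{-1}\sum_l u_l\Big)\in L_2(\mu)\oplus\mathbb R .$$
We write $\|\cdot\|$ for the norm of this Hilbert space too.

Smoothness is measured by the increasing function $\omega(u)=u^{1/2}(1-\log u)^{-3}$, for $0<u\le1$. Put
$$[y]_\omega=\sup_{s\ne t}\frac{|y(s)-y(t)|}{\omega(|s-t|)},\qquad \|y\|_\omega=\|y\|_\infty+[y]_\omega .$$
For each $\beta>1/2$, the norm $\|\cdot\|_\omega$ is at most a constant multiple of the Hölder norm of exponent $\beta$. Define $\|y\|_*$ in the same way as $\|y\|_\omega$, but with $s$ and $t$ restricted to a common bin.

A *selection* from the first sample consists of a set $\mathcal A$ of $m'=m-\lfloor m/k\rfloor$ curves and, for each $i\in\mathcal A$, a schedule $s_i$ formed from the times of $kq$ distinct observations on curve $i$. Its *imbalance* is
$$\sup_{p=0,1,\dots}4^{-p}\sup_{\|y\|_*\le2^p}\|W(y)\|,\qquad\text{where}\quad W(y)=\frac1{m'}\sum_{i\in\mathcal A}\Gamma(y[s_i])-E\,\Gamma(y[S^0]). \tag{2.1}$$
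Among the finitely many selections we take the first with least imbalance, and call that imbalance $\Delta_X$. The second sample is treated in the same way, giving $n'$ curves and imbalance $\Delta_Y$. The responses play no part in this step.

### 2.4. Exchanging noise and constructing the curves

Pool the $m'kq$ selected responses in the first sample and subtract their overall mean. Let $\hat\pi_X$ be the empirical distribution of the results, and define $\hat\pi_Y$ likewise.

Add an independent draw from $\hat\pi_Y$ to each selected response in the first sample. Add an independent draw from $\hat\pi_X$ to each selected response in the second. For each retained curve, average the perturbed responses within bins, subtract $\tau$ times an independent copy of $\zeta$, and apply $\iota$. Call the resulting curves $\check X_i$ and $\check Y_i$.

Let $\check F_X$ and $\check F_Y$ be the averages of $g(\check X_i)$ and $g(\check Y_i)$ over the retained curves. Our statistic is
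$$\check T=\|\check F_X-\check F_Y\|^2 .$$
If either sample admits no selection, we set these quantities to zero and do not reject $H_0$.

The reason for the exchange is as follows. A draw from $\hat\pi_Y$ resembles $\epsilon$ plus the centred value of a $Y$-curve at a uniformly distributed time. Each response in the first sample therefore carries both errors and such a value. The same is true in the second sample, with an $X$-curve in place of the $Y$-curve. Under $H_0$ these two noise distributions coincide.

### 2.5. Bootstrap calibration

Pool the curves $\check X_i$ and $\check Y_i$. Draw independent resamples of sizes $m$ and $n$, with replacement, and compute $T^*$ from them by the formula for $\bar T$. For $0<\alpha<1$, let $\check t_\alpha$ be the upper $\alpha$-quantile of the conditional law of $T^*$. We reject $H_0$ if $\check T>\check t_\alpha$. Let $\bar t_\alpha$ be the critical point obtained in the same way from the true curves.

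## 3. Theoretical Properties

### 3.1. Overview

Section 3.2 compares $\check T$ with $\bar T$, Section 3.3 treats level and power, and Section 3.4 gives the converse results. Assumptions A.1–A.3 are collected in Section 4, and proofs are in Section 5.

Limits are taken along a sequence for which $m,n\to\infty$. The subsample sizes and the laws of curves, times and errors may vary along the sequence, but $\mu$ is fixed. Write $\rho=|P-Q|(\mathcal C)$ for the total variation norm of $P-Q$. Put $R=|P-Q|/\rho$, with $R=P$ if $\rho=0$.

### 3.2. Main approximation

**Theorem 1.** *Suppose that $\nu\to\infty$. Assume A.1 (time densities bounded below), A.2 (bounded moments of order $2+\eta$ for the errors, and for $\|\cdot\|_\omega$ under $P$, $Q$ and $R$) and A.3 (a boundary condition, automatic if $P$ and $Q$ are fixed). Then*
$$\big\|(\check F_X-\check F_Y)-(\bar F_X-\bar F_Y)\big\|=o_p(N^{-1/2}+\rho),$$
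*and consequently*
$$\big|\check T^{1/2}-\bar T^{1/2}\big|=o_p(N^{-1/2}+\rho). \tag{3.1}$$
*In particular, the right-hand side is $o_p(m^{-1/2}+n^{-1/2})$ under $H_0$, and whenever $\rho=O(N^{-1/2})$.*

No relation among $m$, $n$ and $\nu$ is required. The subsample sizes need not be of a common order. The procedure does not use the Hölder exponent or any constant in the assumptions.

The proof uses only two properties of the selections: they are independent of the curves and errors, and $\Delta_X=o_p(m^{-1/2})$ and $\Delta_Y=o_p(n^{-1/2})$. If the time densities are known, the random thinning in the proof of Lemma 1 has these properties, so no optimisation is needed. For unknown densities, finding such a selection efficiently is an open problem.

Theorem 1 remains true, without A.3, if $g$ is any bounded continuous map from $\mathcal C$ to a separable Hilbert space. This covers maximum mean discrepancy statistics with bounded continuous kernels. The form of $g$ enters only in Lemma 2, and we indicate the change there.

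### 3.3. Level and power

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) Suppose $Q$ is fixed, $\int F_Y(1-F_Y)\,d\mu>0$ and $\rho=O(N^{-1/2})$. Then*
$$\Pr\{I(\check T>\check t_\alpha)\ne I(\bar T>\bar t_\alpha)\}\to0 .$$
*If also $H_0$ holds, then $\Pr(\check T>\check t_\alpha)\to\alpha$.*

*(b) Suppose $N^{1/2}\|F_X-F_Y\|\to\infty$ and $\rho=O(\|F_X-F_Y\|)$. Then $\Pr(\check T>\check t_\alpha)\to1$. This applies to every fixed alternative satisfying A.2 with $\|F_X-F_Y\|>0$.*

Part (a) says that the two tests eventually reach the same decision. Hence they have the same local power.

### 3.4. Necessity of the conditions

Here a "statistic" is any nonnegative function of the data and of auxiliary independent randomness.

**Theorem 3.** *Let $\mu$ be any Borel probability measure on $\mathcal C$.*

*(a) Suppose $m\asymp n$ and $\nu\not\to\infty$, and let the times be uniformly distributed. There is a fixed law $P=Q$, supported on two $C^\infty$ curves, for which no statistic satisfies (3.1) in place of $\check T$.*

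*(b) Let $0<\beta<1/2$, $m=n$ and $m_i=n_i=\nu=o(m^{\kappa})$, where $\kappa=\min\{1,(1-2\beta)/(4\beta)\}$. Let the errors be standard normal. No statistic satisfies (3.1) along every sequence of models that obeys A.1–A.3 with the Hölder norm of exponent $\beta$ in place of $\|\cdot\|_\omega$.*

Thus, for comparable sample sizes, (3.1) is attainable under A.1–A.3 if and only if $\nu\to\infty$. We have not settled the case of Hölder exponent exactly $1/2$.

## 4. Assumptions for Section 3

The constants $c,\eta,C_0>0$ do not vary along the sequence.

**A.1.** Each $S_{ij}$ and $T_{ij}$ has a density that is at least $c$ on $[0,1]$.

**A.2.** $E|\delta|^{2+\eta}+E|\epsilon|^{2+\eta}\le C_0$, and $\int\|x\|_\omega^{2+\eta}\,\Pi(dx)\le C_0$ for $\Pi=P,Q,R$.

**A.3.** For $\Pi=P,Q,R$,
$$\lim_{t\downarrow0}\ \limsup_{m,n\to\infty}\ (\Pi\times\mu)\big\{(x,z):0<\sup(x-z)\le t\big\}=0 .$$

Condition A.3 matters only when the laws vary with sample size. By continuity of measure, it holds whenever $P$, $Q$ and $R$ are bounded by a single finite measure. This covers fixed null hypotheses and fixed alternatives. It also covers $P=Q+m^{-1/2}\Lambda$, with $Q$ and the signed measure $\Lambda$ fixed, which is the local alternative (3.11) of Hall and Van Keilegom (2007). In that case $R$ is proportional to $|\Lambda|$, and A.2 asks for a moment of $Q$ and of $|\Lambda|$.

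Condition A.3 also holds for all sequences if $\mu$ is the law of a random function plus an independent random constant with bounded density.

For a fixed null hypothesis, A.1–A.3 follow from the conditions of Theorem 2 of Hall and Van Keilegom (2007), with one addition. We need a moment of the level of the curve, whereas their (5.10) concerns only its derivatives. As in their theorems, the times are random. We do not treat regular grids.

## 5. Proofs

### 5.1. Preliminary lemmas

The letter $C$ denotes constants that do not vary along the sequence, and $e_l$ is the $l$th unit vector in $\mathbb R^k$. When $\nu\to\infty$ we have $k\to\infty$, and $k^Aq^{-B}\to0$ for all $A,B>0$. Since $G$ is the convolution of a bounded function with a smooth product density of scale $\tau$,
$$\|\partial_l\Gamma\|\le Ck^{1/2},\qquad \|\partial_l\partial_{l'}\Gamma\|\le Ck . \tag{5.1}$$
The lemmas assume the conditions of Theorem 1. Statements about the first sample apply equally to the second.

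**Lemma 1.** *With probability tending to one a selection exists, and*
$$\Delta_X=O_p\{k^3(mq)^{-1/2}\}=o_p(m^{-1/2}).$$

*Proof.* It suffices to exhibit one selection with this imbalance, and it need not be computable from the data.

By A.1, each $S_{ij}$ can be generated as follows. With probability $c$ it is *marked* and drawn uniformly from $[0,1]$. Otherwise it is drawn from the residual distribution. Call a curve *good* if it has at least $q$ marked times in every bin.

If $m_i\ge\nu$, the number of marked times of curve $i$ in a given bin is binomial, with mean at least $c\nu/k$. This eventually exceeds $2q$, so Chebyshev's inequality shows that the curve fails to be good with probability at most $4k^2/(c\nu)$. At most $m/\nu$ curves have $m_i<\nu$. By Markov's inequality, the probability that more than $m/k$ curves fail is at most $k/\nu+4k^3/(c\nu)\to0$.

Outside that event, select the first $m'$ good curves, and for each of them the first $q$ marked times in every bin. Condition on the marks and on the bins of the marked times. The selected schedules are then independent copies of $S^0$, so $W(y)$ has mean zero. We bound the conditional expectation of (2.1).

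We use the following fact. Let $Z$ be a centred, Hilbert-valued function of independent variables, which changes by at most $c_j$ when the $j$th variable is changed. Suppose $\sum c_j^2\le\sigma^2$. Orthogonality of martingale differences gives $E\|Z\|\le\sigma$. The inequality of McDiarmid (1989) gives $\Pr(\|Z\|>\sigma+t)\le\exp(-2t^2/\sigma^2)$. Hence, for any $M$ such variables,
$$E\max\|Z\|\le C\sigma\{\log(2M)\}^{1/2}. \tag{5.2}$$

Let $L=2^p$, let $\|y\|_*,\|y'\|_*\le L$, and put $d=\|y-y'\|_\infty$. Changing one selected time, in bin $l$, moves $u=y[s_i]$ by $te_l$ and $u'=y'[s_i]$ by $t'e_l$. Here $|t|,|t'|\le2L/q$, $|t-t'|\le2d/q$ and $|u-u'|_\infty\le d$. By (5.1), $\Gamma(u)$ changes by at most $Ck^{1/2}L/q$. The difference $\Gamma(u)-\Gamma(u')$ changes by at most
$$\Big\|\int_0^t\{\partial_l\Gamma(u+ve_l)-\partial_l\Gamma(u'+ve_l)\}\,dv\Big\|+Ck^{1/2}|t-t'|\le Ck^2Ld/q .$$
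There are $m'kq$ selected times, and $m'\ge m/2$. So we may take $\sigma=\sigma_0L$ for $W(y)$, and $\sigma=\sigma_0Ld$ for $W(y)-W(y')$, where $\sigma_0=Ck^{5/2}(mq)^{-1/2}$.

Next we construct nets. Put $\omega_j=\omega(2^{-j})$. Cut each bin into $2^j$ equal intervals, and record the integer part of $y/(L\omega_j)$ at their left endpoints. Within a bin the first entry takes at most $2/\omega_j+2$ values, and successive entries differ by at most one. Hence there are at most $\exp(Ck2^j)$ records. Two functions with the same record differ by at most $3L\omega_j$ in supremum norm.

Choose one function for each record, and let $y_j$ be the representative of $y$. Then $\|y_{j+1}-y_j\|_\infty\le6L\omega_j$, and by continuity
$$W(y)=W(y_p)+\sum_{j\ge p}\{W(y_{j+1})-W(y_j)\}.$$
Since $2^{j/2}\omega_j=(1+j\log2)^{-3}$, it follows from (5.2) that
$$E\sup_{\|y\|_*\le L}\|W(y)\|\le C\sigma_0k^{1/2}L\Big(2^{p/2}+L\sum_{j\ge p}2^{j/2}\omega_j\Big)\le C\sigma_0k^{1/2}4^p\{2^{-p/2}+(1+p)^{-2}\}.$$
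Divide by $4^p$ and sum over $p$. ∎

From now on we work on the event that both selections exist. Let $\mathcal F$ be the $\sigma$-field generated by all observation times. Given $\mathcal F$, the selected curves and errors retain their original independent distributions. Definition (2.1) implies that
$$\|W(y)\|\le4(1+\|y\|_*^2)\,\Delta_X . \tag{5.3}$$
Let $\gamma$ be the empirical distribution of the selected times in the first sample. The second component of $W(y)$ is $\int y\,d\gamma-\int_0^1y$, which is linear in $y$ and vanishes for constants. Taking $p=0$ in (2.1) therefore gives
$$\Big|\int y\,d\gamma-\int_0^1y\Big|\le2[y]_\omega\,\Delta_X . \tag{5.4}$$

**Lemma 2.** *Let $x$ have law $P$, $Q$ or $R$. Let $s$ be any schedule, possibly random, and let $v$ be a random $k$-vector with $E|v|_\infty^2\le C_1k/q$. Then*
$$E\big\|g\{\iota(x[s]+v-\tau\zeta)\}-g(x)\big\|^2\le r_N,$$
*where $r_N\to0$ is a deterministic sequence that depends on $(s,v)$ only through $C_1$.*

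*Proof.* Put $\check x=\iota(x[s]+v-\tau\zeta)$. The value of $\iota(x[s])$ at $t$ is a convex combination of values of $x$ at points within $2/k$ of $t$. Also $\tau\le\iota(\tau\zeta)\le2\tau$. Hence
$$x-3\tau\le\check x\le x\qquad\text{whenever}\qquad\omega(2/k)\|x\|_\omega+|v|_\infty\le\tau .$$
By Markov's inequality, the condition on the right fails with probability at most $C\{k^{1/2}\omega(2/k)+kq^{-1/2}\}\to0$. When it holds,
$$\|g(\check x)-g(x)\|^2\le\mu\{z:0<\sup(x-z)\le3\tau\}.$$
The expectation of this bound tends to zero by A.3. ∎

For a general bounded continuous $g$, replace the last step by the following observation. The set $\{\|x\|_\omega\le L\}$ is compact in $\mathcal C$, so $\|g(\check x)-g(x)\|\to0$ uniformly over $x$ in that set and $\|\check x-x\|_\infty\le3\tau$. By A.2, the complement has uniformly small probability when $L$ is large.

Put $\theta=\min(\eta/4,1)$. For distributions on the line, define
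$$d_\theta(\pi,\pi')=\sup\Big|\int\phi\,d(\pi-\pi')\Big|,$$
where the supremum is over continuously differentiable $\phi$ with $\phi(0)=0$ and $|\phi'(t)|\le|t|^\theta$. Let $\xi(\pi)$ be a $k$-vector of independent components, each the mean of $q$ independent draws from $\pi$. Put
$$\Psi(u;\pi)=E\,G\{u+\xi(\pi)\}.$$

**Lemma 3.** *If $\pi$ and $\pi'$ have zero means and finite variances, then*
$$\sup_u\|\Psi(u;\pi)-\Psi(u;\pi')\|\le Ck^2q^{-\theta}d_\theta(\pi,\pi').$$

*Proof.* Replace the $kq$ draws from $\pi$ by draws from $\pi'$, one at a time. Each replacement contributes $\int\psi\,d(\pi-\pi')$, where $\psi(t)=EG(u+Z+te_l/q)$ and $Z$ collects the other draws. By (5.1),
$$\|\psi'(t)-\psi'(0)\|\le Ckq^{-1}\min(1,|t|/q)\le Ckq^{-1-\theta}|t|^\theta .$$
Both means vanish, so we may subtract $\psi(0)+t\psi'(0)$ from $\psi$ without changing the integral. Taking inner products with unit vectors bounds the contribution by $Ckq^{-1-\theta}d_\theta(\pi,\pi')$. Sum over the $kq$ replacements. ∎

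Let $X$ have law $P$, and let $S$ be independent of $X$ and uniform on $[0,1]$. Put $a_X=EX(S)$, and let $\lambda_X$ be the law of $X(S)-a_X$. Define $a_Y$ and $\lambda_Y$ similarly. Writing $\mathcal L$ for the law of a variable, put
$$\pi_X=\lambda_X*\mathcal L(\delta),\qquad \pi_Y=\lambda_Y*\mathcal L(\epsilon).$$

**Lemma 4.** *We have $d_\theta(\hat\pi_X,\pi_X)=O_p(m^{-1/2})$ and $d_\theta(\lambda_X,\lambda_Y)\le C\rho$.*

*Proof.* Let $\tilde\pi$ be the empirical distribution of the selected responses minus $a_X$, and put $\pi^\circ=E(\tilde\pi\mid\mathcal F)$. We compare in turn $\pi_X$, $\pi^\circ$, $\tilde\pi$ and $\hat\pi_X$.

For $\phi$ as in the definition of $d_\theta$, the function $y(t)=\phi\{X(t)+\delta-a_X\}$ satisfies
$$[y]_\omega\le[X]_\omega(\|X\|_\infty+|\delta|+|a_X|)^\theta .$$
Apply (5.4) and average over $(X,\delta)$. This gives $d_\theta(\pi^\circ,\pi_X)\le C\Delta_X$.

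Let $\tilde H$ and $H^\circ$ be the distribution functions of $\tilde\pi$ and $\pi^\circ$. Integration by parts gives
$$d_\theta(\tilde\pi,\pi^\circ)\le\int|t|^\theta\,|\tilde H(t)-H^\circ(t)|\,dt .$$
Given $\mathcal F$, the variable $\tilde H(t)$ is an average of $m'$ independent variables with values in $[0,1]$, one for each curve. The variance of each is at most its mean, and at most one minus its mean. By A.2 it is therefore at most $C(1+|t|)^{-2-\eta}$. Since $\theta<\eta/2$, we obtain $E\{d_\theta(\tilde\pi,\pi^\circ)\mid\mathcal F\}\le Cm^{-1/2}$.

The distribution $\hat\pi_X$ is $\tilde\pi$ shifted by $-b$, where $b$ is the mean of $\tilde\pi$. By (5.4), $|E(b\mid\mathcal F)|\le C\Delta_X$. Also $\operatorname{var}(b\mid\mathcal F)\le C/m$. Hence
$$d_\theta(\hat\pi_X,\tilde\pi)\le|b|\int(|t|+|b|)^\theta\,\tilde\pi(dt)=O_p(m^{-1/2}).$$
The first assertion now follows from Lemma 1.

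For the second, A.2 applied to $R$ gives $|a_X-a_Y|\le C\rho$. Write $\int\phi\,d(\lambda_X-\lambda_Y)$ as
$$\int\!\!\int_0^1\phi\{x(t)-a_X\}\,dt\,(P-Q)(dx)+\int\!\!\int_0^1\big[\phi\{x(t)-a_X\}-\phi\{x(t)-a_Y\}\big]\,dt\,Q(dx).$$
By A.2, each term is at most $C\rho$ in absolute value. ∎

### 5.2. Proof of Theorem 1

For $x\in\mathcal C$, define
$$g_X(x)=E\,\Psi\{x[S^0];\,\mathcal L(\delta)*\mathcal L(\epsilon)*\lambda_Y\},\qquad g_Y(x)=E\,\Psi\{x[S^0];\,\mathcal L(\delta)*\mathcal L(\epsilon)*\lambda_X\}.$$
For $i\in\mathcal A$, let $\bar U_i=X_i[s_i]+\bar\delta_i$ be the vector of bin means of the selected responses, before noise is added. Write "av" for the average over $i\in\mathcal A$. Then
$$\check F_X-\bar F_X=A_1+\dots+A_5+\int(g_X-g)\,dP, \tag{5.5}$$
where
$$\begin{aligned}
A_1&=\operatorname{av}\{g(\check X_i)-\Psi(\bar U_i;\hat\pi_Y)\},\\
A_2&=\operatorname{av}\{\Psi(\bar U_i;\hat\pi_Y)-\Psi(\bar U_i;\pi_Y)\},\\
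A_3&=\operatorname{av}\big[\Psi(\bar U_i;\pi_Y)-g(X_i)-E\{\Psi(\bar U_i;\pi_Y)-g(X_i)\mid\mathcal F\}\big],\\
A_4&=\operatorname{av}E\{\Psi(\bar U_i;\pi_Y)\mid\mathcal F\}-\int g_X\,dP,\\
A_5&=\operatorname{av}g(X_i)-\bar F_X .
\end{aligned}$$
We show that each $A_j$ is $o_p(N^{-1/2})$.

Given all curves, times and errors, the summands of $A_1$ are independent and centred. Hence
$$E(\|A_1\|^2\mid\mathcal F)\le\frac1{m'}\operatorname{av}E\{\|g(\check X_i)-g(X_i)\|^2\mid\mathcal F\}\le\frac{r_N}{m'} .$$
Here we applied Lemma 2, conditionally on $\mathcal F$, with $v=\bar\delta_i+\xi(\hat\pi_Y)$. Its hypothesis holds because the conditional expectation of the variance of $\hat\pi_Y$ is bounded.

By Lemmas 3 and 4, $\|A_2\|=O_p(k^2q^{-\theta}n^{-1/2})=o_p(n^{-1/2})$.

Given $\mathcal F$, the summands of $A_3$ are independent and centred. Jensen's inequality and Lemma 2, with $v=\bar\delta_i+\xi(\pi_Y)$, give $E(\|A_3\|^2\mid\mathcal F)\le r_N/m'$.

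For $A_4$, take $X$ with law $P$ and $v=\xi\{\mathcal L(\delta)*\pi_Y\}$, independent of each other and of $\mathcal F$. Let $y$ equal $X+v_l$ on $B_l$. Then $y[s]=X[s]+v$ for every schedule $s$, so $A_4$ is the first component of $E\{W(y)\mid\mathcal F\}$. Since $\|y\|_*\le\|X\|_\omega+|v|_\infty$, it follows from (5.3) and Lemma 1 that
$$\|A_4\|\le C\Delta_X=o_p(m^{-1/2}).$$

Finally, $\mathcal A$ is independent of the curves, so
$$E(\|A_5\|^2\mid\mathcal F)\le\frac1{m'}-\frac1m\le\frac1{km'} .$$

Now subtract from (5.5) its analogue for the second sample. Apart from terms that are $o_p(N^{-1/2})$, what remains is
$$\int(g_X-g)\,d(P-Q)+\int(g_X-g_Y)\,dQ . \tag{5.6}$$
By Jensen's inequality and Lemma 2, the first term has norm at most
$$\rho\int\|g_X-g\|\,dR\le\rho\,r_N^{1/2}.$$
For the second term, condition on $u=x[S^0]+\xi\{\mathcal L(\delta)*\mathcal L(\epsilon)\}$. Lemmas 3 and 4 then give
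$$\sup_x\|g_X(x)-g_Y(x)\|\le Ck^2q^{-\theta}\rho .$$
Thus (5.6) is $o(\rho)$, and it is exactly zero under $H_0$. This proves the first assertion, and (3.1) follows by the triangle inequality. ∎

### 5.3. Proof of Theorem 2

(a) We use the coupling argument of Bickel and Freedman (1981). Let $d_2$ be the quadratic Wasserstein distance between laws on $L_2(\mu)$, and let $\Pi_0$ be the law of $g(Y_1)$. Given laws $\Pi_1$ and $\Pi_2$, let $Z(\Pi_1,\Pi_2)$ be $N^{1/2}$ times the centred difference between the means of independent samples from them, of sizes $m$ and $n$. Coupling the summands, and using $N/m+N/n=1$, gives
$$d_2\{Z(\Pi_1,\Pi_2),Z(\Pi_0,\Pi_0)\}\le\max_{j=1,2}d_2(\Pi_j,\Pi_0). \tag{5.7}$$
By the central limit theorem in Hilbert space, $Z(\Pi_0,\Pi_0)$ converges in law to a centred Gaussian element $Z_0$ with the covariance of $g(Y_1)$.

The variable $\|Z_0\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with total weight $\int F_Y(1-F_Y)\,d\mu>0$. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$. Let $u_\alpha$ be its upper $\alpha$-quantile.

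Empirical laws of samples from $\Pi_0$ converge to $\Pi_0$ weakly, and hence in $d_2$, because $g$ is bounded. Each $X_i$ can be coupled to a variable with law $Q$ so that they differ with probability $\rho/2\to0$. Also, Lemma 2 gives $\operatorname{av}\|g(\check X_i)-g(X_i)\|^2=o_p(1)$, and likewise in the second sample. Consequently the pooled empirical law of the values of $g$ converges to $\Pi_0$ in $d_2$, in probability, for both the true and the processed curves. By (5.7),
$$N\check t_\alpha\to u_\alpha\quad\text{and}\quad N\bar t_\alpha\to u_\alpha\quad\text{in probability}. \tag{5.8}$$

Again by (5.7), $N^{1/2}(\bar F_X-\bar F_Y)=Z'+b$, where $b$ is deterministic and $Z'\to Z_0$ in law. Condition on all but the leading principal component of $Z_0$. This shows that $\|Z_0+b\|^2$ lies in a given interval of length $t$ with probability at most $Ct^{1/2}$, uniformly in $b$. The maps $x\mapsto\|x+b\|$ are all 1-Lipschitz, so convergence in the bounded Lipschitz metric yields
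$$\lim_{t\downarrow0}\ \limsup\ \Pr\big(|N^{1/2}\bar T^{1/2}-u_\alpha^{1/2}|\le t\big)=0 .$$
Together with (3.1) and (5.8), this shows that the two decisions agree with probability tending to one. Under $H_0$ we have $b=0$, so the rejection probability tends to $\Pr(\|Z_0\|^2>u_\alpha)=\alpha$.

(b) The bootstrap mean of $T^*$ is at most $1/N$, so $\check t_\alpha\le(\alpha N)^{-1}$. By (3.1),
$$\check T^{1/2}\ge\|F_X-F_Y\|-O_p(N^{-1/2})-o_p(\rho).$$
Thus $N\check T\to\infty$ in probability. ∎

### 5.4. Proof of Theorem 3

Choose $A$ such that $\mu\{z:\|z\|_\infty\le A\}>0$, and let $T$ denote any statistic.

(a) Pass to a subsequence, and interchange the samples if necessary. We may then suppose that, for a fixed $J$, more than $m/J$ of the $m_i$ are less than $J$.

Let $x_0\equiv-A$. Let $x_1$ be a $C^\infty$ function with maximum $A+1$ that equals $x_0$ outside an interval of length $1/(2J)$. Then $g(x_0)\ne g(x_1)$. Let $P=Q$ give mass $1/2$ to each of these curves.

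Let $\mathcal B$ be the set of curves in the first sample that have no observation time in that interval. Each curve with $m_i<J$ belongs to $\mathcal B$ with probability at least $1/2$, independently of the others. So $|\mathcal B|\ge m/(4J)$ with probability tending to one.

Condition on the times, the errors, the auxiliary randomness, and all curves outside $\mathcal B$. This fixes $T$, whereas
$$\bar T^{1/2}=\|g(x_1)-g(x_0)\|\,|M/m+b|,$$
where $b$ is fixed and $M$ is binomial with parameters $|\mathcal B|$ and $1/2$. The event $|T^{1/2}-\bar T^{1/2}|\le tm^{-1/2}$ confines $M$ to two intervals of length $Ctm^{1/2}$. When $|\mathcal B|\ge m/(4J)$, the atoms of $M$ are at most $Cm^{-1/2}$. So the event has conditional probability at most $C(t+m^{-1/2})$, which is below $1/2$ for small $t$ and large $m$. Since $N\asymp m$ and $\rho=0$, property (3.1) fails.

(b) The condition on $\nu$ allows us to choose $a\to0$ such that
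$$m^{1/2}a\to\infty,\qquad m\nu a^4\to0,\qquad (m\nu)^2a^{2+1/\beta}\to0. \tag{5.9}$$
Put $J=\lceil a^{-1/\beta}\rceil$. Let $\psi(t)=2^{-1/2}\sin(\pi t/2)$ on $[0,4]$, and $\psi=0$ elsewhere. Then $\int\psi=0$ and $\sum_{l\in\mathbb Z}\psi(t-l)^2\equiv1$. For signs $\varsigma_l=\pm1$ with period $J$, define
$$w(t)=\sum_{l\in\mathbb Z}\varsigma_l\,\psi(Jt-l).$$
Then $\int_0^1w=0$ and $|w|\le2$. The function $w$ is Lipschitz with constant $CJ$, so the $\beta$-Hölder norm of $aw$ is bounded.

Let the $S_{ij}$ have density $1+w/4$, and let the $T_{ij}$ be uniform. With $Z_i$ and $Z_i'$ independent standard normal variables, consider the two models
$$\mathrm M_0:\ X_i=Z_i+aw,\ \ Y_i=Z_i'+aw;\qquad\qquad \mathrm M_1:\ X_i\equiv Z_i+a/4,\ \ Y_i\equiv Z_i' .$$
For any sequence of signs, both satisfy the assumptions in (b). In particular A.3 holds, because under each of $P$, $Q$ and $R$ the curve is a fixed function plus a random constant with uniformly bounded density.

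In $\mathrm M_0$ the null hypothesis is true, and $\bar T^{1/2}=O_p(m^{-1/2})$. In $\mathrm M_1$ we have $\rho=O(a)$ and
$$F_Y(z)-F_X(z)=\Phi(\min z)-\Phi(\min z-a/4),$$
where $\Phi$ is the standard normal distribution function. Hence $\|F_X-F_Y\|\ge c_1a$ for some $c_1>0$.

Suppose $T$ satisfied (3.1) along every such sequence. Then the test that rejects when $T^{1/2}>c_1a/2$ would have both error probabilities tending to zero, uniformly in the signs. We obtain a contradiction by showing that, when $\varsigma_1,\dots,\varsigma_J$ are independent and uniform, the two laws of the data merge in total variation.

Adding the $Z_i$ and $Z_i'$ to the responses is the same randomisation in both models, and cannot increase total variation. So we may set these variables to zero.

The times have the same law in both models. Regard $[0,1]$ as a circle, and link two of the $2m\nu$ times if they are less than $4/J$ apart. Call the connected components *clusters*. Each sign affects $w$ at the times of at most one cluster. The likelihood of the times is $\prod\{1+w(S_{ij})/4\}$, which factorises over clusters. Hence, given the times, responses in different clusters are independent in both models. The conditional Kullback–Leibler divergence of $\mathrm M_0$ from $\mathrm M_1$ is therefore a sum over clusters.

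By convexity, a cluster of $r$ times contributes at most $Cra^2$. The expected number of times that are not isolated is at most $C(m\nu)^2/J$.

Now consider an isolated time $t$. Before conditioning, $w(t)$ has mean zero and variance one. Its conditional mean given the times is thus $1/4$ if $t$ belongs to the first sample, and $0$ if it belongs to the second. In either case the response has the same conditional mean in both models. After centring, we are comparing $N(0,1)$ with a mixture of $N(v,1)$ laws, where $Ev=0$ and $|v|\le3a$. The divergence is at most the $\chi^2$ distance, which equals $E\exp(vv')-1\le Ca^4$, with $v'$ an independent copy of $v$.

The total divergence is thus at most $C\{m\nu a^4+(m\nu)^2a^2/J\}$, and this tends to zero by (5.9). Pinsker's inequality completes the proof. ∎
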